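# Local minima of the mean squared error of a kernel density estimator and smoothness of the density

Claude

*Autonomous unpublished manuscript*

**Abstract**

The asymptotic formula for the mean squared error $M_y$ of a univariate kernel density estimator at $y$ has at most one local minimum in the bandwidth $h$, while $M_y$ itself may have several. We ask what their number reveals about the density $f$. Let the kernel, of order $s$, be the Gaussian kernel, a symmetric beta kernel (uniform, Epanechnikov, biweight, ...) or a standard higher order version of one of these. We prove that for every density $f$ and almost every $y$, either the number of local minima of $M_y$ tends to infinity with the sample size, or $f$ has an approximate $s$th derivative at $y$ and the usual expansions of the bias and of $M_y$ hold. For Gaussian-based kernels, at almost every $y$ where $f(y)>0$ and the bias is not $o(h^s)$, the number of minima stays bounded if and only if the bias is $O(h^s)$. The same holds, in probability, for the smooth bootstrap estimator of $M_y$ with a Gaussian pilot kernel and the usual pilot bandwidths. The dichotomy fails for every Student kernel with finite variance. The main tool is a local Fatou theorem for the one-dimensional heat equation which needs only a one-sided bound along vertical lines.

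**Keywords and Phrases:** Kernel density estimator, MSE, multiple minima, smooth bootstrap, approximate derivative, heat equation.

**AMS Subject Classification:** 62G07, 62G09, 62G20, 35K05.

## 1 INTRODUCTION

Let $X_1,\dots,X_n$ be independent observations from a density $f$ on the line, and estimate $f(y)$ by
$$\frac1{nh}\sum_{i=1}^nK\Big(\frac{y-X_i}{h}\Big).$$
Write $B_y$, $V_y$ and $M_y$ for the *bias*, *variance* and *mean squared error* of this estimator, viewed as functions of $h$. If $K$ is symmetric of order $s$ and $f$ is smooth, then as $h\to0$
$$B_y=\kappa f^{(s)}(y)h^s+o(h^s),\qquad M_y=\frac{R(K)f(y)}{nh}+[\kappa f^{(s)}(y)]^2h^{2s}+o\Big(\frac1{nh}+h^{2s}\Big),\tag{1.1}$$
where $\kappa=\kappa(K)=\int x^sK(x)dx/s!$ and $R(K)=\int K^2$. The leading part of $M_y$ is convex in $\log h$.

The exact curve is more complicated. The bias may vanish at a fixed bandwidth, and this creates a further minimum; see Sain and Scott (1996, 2002) and Hazelton (1998). Bose and Dutta (2009) found in simulations that their smooth bootstrap estimator $M_y^*$ reproduces such multiple minima, which the plug-in estimator $M_y^A$ based on (1.1) cannot do. Multiple minima of global criteria were studied by Hall and Marron (1991) and Marron and Wand (1992).

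In this work the density is assumed smooth and the shape of the curve is the object of study. We ask the reverse question. *If $M_y$ has only a bounded number of local minima as $n$ grows, what follows about $f$?*

At a single point little follows (Example 3). But outside a null set of points, for the Gaussian and symmetric beta families, the whole of (1.1) follows (Theorem 1). The density need not be bounded or continuous. The existence of its $s$th derivative, in the approximate sense, is part of the conclusion. For Gaussian-based kernels we prove a converse at nondegenerate points, and show that $M_y^*$ and $M_y^A$ are ratio consistent there (Theorems 2 and 3). The choice of kernel matters: Theorem 1 is false for Student kernels, however large the number of degrees of freedom (Theorem 4).

Earlier work on weak conditions for expansions like (1.1) starts from derivatives of $f$. For instance, Skorski (2019) assumes locally bounded derivatives, and Kabgani and Lotfian (2026) assume a square integrable weak second derivative for the integrated error. The classical converse theorems, such as the saturation theorems in Butzer and Nessel (1971) and the almost everywhere theorem of Marcinkiewicz and Zygmund (1936), deduce smoothness from a bound on the *size* of an approximation error. Theorem 1 assumes nothing about size.

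As in Chaudhuri and Marron (2000), we view Gaussian smoothing as heat flow. The known local Fatou theorems for the heat equation assume a bound throughout a parabolic approach region; see Hattemer (1965), Kemper (1972) and Mair (1984). Our hypothesis gives only a one-sided bound on the vertical line above $y$. The observability inequalities of Apraiz, Escauriaza, Wang and Zhang (2014) use such lines, but need the absolute value of the solution there. Theorem 5 shows that in one space dimension the one-sided vertical bound is enough. For harmonic functions the corresponding statement is false (Lusin and Privalov (1925), Kahane and Katznelson (1971)), and this contrast lies behind Theorem 4.

Section 2 fixes notation, Section 3 states the results, Section 4 gives examples and Section 5 contains the proofs.

## 2 NOTATION AND ASSUMPTIONS

For a function $L$ put $L_h(x)=h^{-1}L(x/h)$, and let $\|L\|$ be its supremum norm. Let $\phi$ be the $N(0,1)$ density. Then
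$$B_y=K_h*f(y)-f(y),\qquad V_y=\frac{(K^2)_h*f(y)}{nh}-\frac{[K_h*f(y)]^2}{n},\qquad M_y=V_y+B_y^2 .$$
Let $f_{n,\lambda}(x)=n^{-1}\sum_i\phi_\lambda(x-X_i)$. Following Bose and Dutta (2009), we obtain $B_y^*$ from $B_y$ by substituting $f_{n,\lambda}$ for $f$, and $V_y^*$ from $V_y$ by substituting $f_{n,\lambda^0}$. Put
$$M_y^*=V_y^*+(B_y^*)^2,\qquad B_y^A=\kappa h^sf_{n,\lambda}^{(s)}(y),\qquad M_y^A=\frac{R(K)f_{n,\lambda^0}(y)}{nh}+(B_y^A)^2.$$

For a continuous function $g$ on $(0,1)$, let $N(g)$ be the supremum of those $k$ for which there are $0<h_0<\dots<h_{2k}<1$ with
$$g(h_{2i-1})<\min\{g(h_{2i-2}),g(h_{2i})\},\qquad i=1,\dots,k.$$
This is the *number of local minima* of $g$, defined so that flat stretches do not inflate it. It never exceeds the number of points of local minimum, and it equals that number when the latter is finite.

A *temperature* is a smooth solution of $U_t=\frac12U_{xx}$, on $\mathbb R\times(0,\infty)$ unless stated otherwise. It has *parabolic limit* $\ell$ at $y$ if $U(y+rx,r^2t)\to\ell$ as $r\to0$, locally uniformly in $(x,t)\in\mathbb R\times(0,\infty)$. We call $y$ *regular* if it is a Lebesgue point of $f$ and the temperature
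$$U(x,t)=(\phi_{\sqrt t}*f)^{(s)}(x)\tag{2.1}$$
has a finite parabolic limit at $y$. The limit is denoted by $D_sf(y)$. If $f$ is $s$ times differentiable at $y$, then $y$ is regular and $D_sf(y)=f^{(s)}(y)$.

We say that $f$ has *approximate $s$th derivative* $\ell$ at $y$ if there is a polynomial $p$ with $p^{(s)}\equiv\ell$ such that $f(x)-p(x)=o(|x-y|^s)$ as $x\to y$ through a set of Lebesgue density one at $y$.

**Assumption A** (on the kernel). The order $s\ge2$ is even, and $K$ is one of the following.

(i) The Gaussian-based kernel $G_s=\sum_{j<s/2}\frac{(-1)^j}{2^jj!}\phi^{(2j)}$.

(ii) The kernel $K_{s,\mu}$ of order $s$ which equals $(1-x^2)^\mu$ times an even polynomial of degree $s-2$ on $(-1,1)$ and vanishes elsewhere. Here $\mu\ge0$.

**Assumption B** (on the pilot bandwidths). As $n\to\infty$, we have $\lambda,\lambda^0\to0$, $n\lambda^{2s+2}\to\infty$ and $n(\lambda^0)^2\to\infty$.

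**Remark 1** (i) We have $G_2=\phi$, and $K_{2,\mu}$ is the uniform, Epanechnikov and biweight kernel for $\mu=0,1,2$. For $s>2$ see Wand and Schucany (1990) and Müller (1984).

(ii) Assumption B covers the choices $\lambda\asymp n^{-1/(2s+2p+1)}$, $p\geq1$, and $\lambda^0\asymp n^{-1/5}$ of Bose and Dutta (2009).

## 3 MAIN RESULTS

**Theorem 1.** *Let $f$ be any probability density and let Assumption A hold. For almost every $y$, at least one of the following is true.*

*(a) $N(M_y)\to\infty$ as $n\to\infty$. Under Assumption B, also $N(M_y^*)\to\infty$ in probability.*

*(b) The point $y$ is regular, $f$ has approximate $s$th derivative $D_sf(y)$ at $y$, and (1.1) holds with $D_sf(y)$ in place of $f^{(s)}(y)$.*

**Remark 2** If $f$ has an approximate $s$th derivative only on a null set, then the number of local minima diverges at almost every point. The theorem gives no rate of divergence.

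**The converse for Gaussian-based kernels.**

**Theorem 2.** *Let $K=G_s$ and let Assumption B hold. Let $y$ be regular, with $f(y)>0$ and $D_sf(y)\ne0$.*

*(i) There is a finite $N_0$ such that $N(M_y)\le N_0$ for all large $n$, and $P\{N(M_y^*)\le N_0\}\to1$.*

*(ii) For every sequence $\delta_n\downarrow0$,*
$$E\sup_{0<h\le\delta_n}\Big[\frac{B_y^*}{B_y}-1\Big]^2\to0\qquad\text{and}\qquad E\sup_{0<h\le\delta_n}\Big[\frac{M_y^*}{M_y}-1\Big]^2\to0 .$$
*The same holds for $B_y^A$ and $M_y^A$.*

**Theorem 3.** *Let $f$ be any probability density, let $K=G_s$ and let Assumption B hold. For almost every $y$ such that $f(y)>0$ and $B_y$ is not $o(h^s)$, exactly one of the following is true.*

*(a) $B_y/h^s$ is unbounded as $h\to0$, $N(M_y)\to\infty$, and $N(M_y^*)\to\infty$ in probability.*

*(b) $B_y/h^s$ has a finite nonzero limit, and all the conclusions of Theorem 2 hold.*

**Remark 3** At these points the bootstrap curve has a bounded number of minima precisely when the true curve does, and precisely when the expansion behind the plug-in estimator is valid. Bose and Dutta (2009) obtain rates for the relative errors in Theorem 2(ii), along a given bandwidth sequence, from more than $s$ bounded derivatives. We obtain convergence without a rate, and assume no classical derivative.

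**Dependence on the kernel.** Up to scale, the Student densities with finite variance are $K(x)=c(1+x^2)^{-\alpha-1}$, $\alpha>1/2$.

**Theorem 4.** *For each such kernel there is a density $f$ on $[0,2\pi]$, positive and continuously differentiable on that interval, such that for almost every $y\in(0,2\pi)$*
$$\limsup_{n\to\infty}N(M_y)<\infty\qquad\text{and}\qquad\lim_{h\to0}B_y/h^2=\infty .$$

**Temperatures.** Theorems 1 and 3 rest on the next result, which needs no growth condition.

**Theorem 5.** *(i) Let $y$ be a density point of a closed set $F\subset\mathbb R$ and let $A>0$. There is $t_A>0$, depending only on $F$, $y$ and $A$, with the following property. If $T\le t_A$ and a temperature is nonnegative on $F\times(0,T]$, then it is nonnegative on $\{(x,t):|x-y|\le A\sqrt t,\ 0<t\le T\}$.*

*(ii) Let $U$ be any temperature. For almost every $y$, either $U$ has a finite parabolic limit at $y$, or*
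$$\liminf_{t\to0}U(y,t)=-\infty\qquad\text{and}\qquad\limsup_{t\to0}U(y,t)=\infty .$$

## 4 EXAMPLES

In this section $K=\phi$.

**Example 1** (the minima need not come from zeros of the bias). For all $k\ge1$ and $0\le j\le2^k$, remove from $[0,1]$ the open interval of length $4^{-k}/10$ centred at $j2^{-k}$. The remaining set $F$ has positive measure. Let $f$ be uniform on $F$ and let $y\in F$. Then $B_y<0$ for every $h$. For $h\le1/2$ a removed interval of length at least $h^2/40$ lies within distance $h$ of $y$, so $B_y\le-ch$ with $c>0$. By Theorem 1, $N(M_y)\to\infty$ for almost every $y\in F$. Since $f$ is constant on $F$, this also shows that approximate differentiability alone does not imply (1.1).

**Example 2** (the derivative need not be classical). Let $f=\frac12\phi+\sum_{j\ge1}m_jf_j$, where $m_j=\frac{15}2\,16^{-j}$ and $f_j$ is uniform on an interval $I_j$ of length $m_j^2$. Take the centres of the $I_j$ to be dense. Then $f$ is essentially unbounded on every interval.

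Almost every $y$ is an end point of no $I_j$ and satisfies $\operatorname{dist}(y,I_j)\ge2^{-j}$ for large $j$. For $|x-y|\le A\sqrt t$ we have $|(\phi_{\sqrt t})''(x-z)|\le C_A|y-z|^{-3}$. By dominated convergence, almost every $y$ is regular with $D_2f(y)=\phi''(y)/2$. So Theorem 2 applies almost everywhere.

**Example 3** (the null set is needed). For $f(x)=e^{-|x|}/2$ and $y=0$,
$$B_0=e^{h^2/2}\int_h^\infty\phi-\frac12\sim-\frac{h}{\sqrt{2\pi}},$$
so (1.1) fails. But $B_0^2$ is strictly convex in $\log h$ near zero, and the last paragraph of the proof of Theorem 4 shows that $N(M_0)$ stays bounded.

## 5 PROOF OF THEOREMS

We use the classical Harnack inequality and interior derivative estimates for temperatures, and their analyticity in $x$, locally uniformly in $t$; see Friedman (1964) and Widder (1975).

Let $p^I_t(x,z)$ be the transition density of Brownian motion killed on leaving a bounded interval $I$. If $U\ge0$ at both ends of $I$ during $[t,t']$, the maximum principle gives
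$$U(x,t')\ge\int_Ip^I_{t'-t}(x,z)U(z,t)\,dz,\qquad x\in I.\tag{5.1}$$

The central step is that positivity spreads across small gaps.

**Lemma 1.** *For each $A\ge2$ there is $\eta\in(0,1)$ with the following property. Let $U$ be a temperature on an open strip containing $\mathbb R\times[0,7]$. Let $F$ be a closed set which meets every closed interval of length $\eta$ in $[-A-2,A+2]$. If $U\ge0$ on $(F\cup[-1,1])\times[0,7]$, then $U(x,7)\ge0$ for $|x|\le A$.*

**Proof of Lemma 1** Put $m=U(0,4)\ge0$. The positive constants $c,C$ below depend only on $A$. Harnack's inequality in $(-1,1)\times(0,7)$ and the interior estimates give
$$|U(0,t)|+|U_x(0,t)|\le Cm\quad(1\le t\le2),\qquad U(z,6)\ge cm\quad(|z|\le\tfrac12).\tag{5.2}$$

*Step 1: time averages.* We use Holmgren's classical observation that the heat equation can be solved sideways for Gevrey data. Fix smooth probability densities $\chi_1,\chi_2$ supported in $[1,2]$ with $\|\chi_i^{(k)}\|\le C^{k+1}(k!)^{3/2}$. Take $\chi_1>0$ on $(1,2)$ and $\chi_2$ supported in $[\frac54,\frac74]$. Suitable rescalings of $\exp\{-t^{-2}(1-t)^{-2}\}1_{(0,1)}(t)$ will do.

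The function $\bar U_i(x)=\int\chi_i(t)U(x,t)dt$ is real analytic on $\mathbb R$. For $j=0,1$, the heat equation and integration by parts give
$$\bar U_i^{(2k+j)}(0)=(-2)^k\int\chi_i^{(k)}(t)\,\partial_x^jU(0,t)\,dt.$$
By (5.2) this is at most $C^{k+1}(k!)^{3/2}m$ in modulus. So the Taylor series of $\bar U_i$ at zero converges everywhere, and by analyticity it represents $\bar U_i$. Hence
$$|\bar U_i(x)|\le Cm,\qquad|x|\le A+2.\tag{5.3}$$

*Step 2: removing the average.* Choose $a\in F\cap[-A-2,-A-1]$ and $b\in F\cap[A+1,A+2]$. Since $U\ge0$ at $a$ and $b$, (5.3) with $i=1$ gives
$$\int_{5/4}^{7/4}\big(|U(a,t)|+|U(b,t)|\big)dt\le Cm.$$
Let $\omega_k=k\pi/(b-a)$ and $c_k(t)=\int_a^bU(x,t)\sin(\omega_k(x-a))dx$ for $k\geq1$. Integration by parts shows that
$$c_k'(t)=-\tfrac12\omega_k^2c_k(t)+\tfrac12\omega_k\big[U(a,t)-(-1)^kU(b,t)\big].$$
Put $e_k(t)=\exp\{\omega_k^2(\frac74-t)/2\}$. Then for $t\in[\frac54,\frac74]$,
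$$|e_k(t)c_k(\tfrac74)-c_k(t)|\le Ckm\,e_k(t).$$
Integrate against $\chi_2$. We have $|\int\chi_2c_k|\le Cm$ by (5.3), and $\int\chi_2e_k\ge1$. Therefore $|c_k(\frac74)|\le Ckm$. Now (5.1) and the sine expansion of $p^{(a,b)}$ give
$$U(x,3)\ge-Cm\sum_kk\,e^{-5\omega_k^2/8}\ge-Cm,\qquad a\le x\le b.$$

*Step 3: the gaps.* Each component $I$ of $[a,b]\setminus F$ has length at most $\eta$ and has its ends in $F$. Since $p_3^I\le1$, (5.1) gives $U(\cdot,6)\ge-C\eta m$ on $I$. This bound therefore holds on all of $[a,b]$.

For $|x|\le A$ and $|z|\le\frac12$ we have $p_1^{(a,b)}(x,z)\ge p_1^{(-A-1,A+1)}(x,z)\ge c$. So (5.1) and (5.2) yield $U(x,7)\ge cm-C\eta m$. This is nonnegative if $\eta$ is small enough. □

**Proof of Theorem 5(i)** Let $A'=\max(2,\sqrt{10}A)$ and take $\eta$ from Lemma 1 for $A'$. Since $y$ is a density point, there is $\rho_1>0$ such that $\rho^{-1}(F-y)$ satisfies the condition of the lemma for all $\rho\le\rho_1$. By scaling and shifting time, for such $\rho$ and any $t_0>0$,
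$$U\ge0\text{ on }[y-\rho,y+\rho]\times[t_0,T]\ \Longrightarrow\ U\ge0\text{ on }[y-A'\rho,y+A'\rho]\times[t_0+7\rho^2,T].\tag{5.4}$$

Put $t_A=10\rho_1^2$. Let $t=10\rho^2\le T$ and $t_0=\rho^2/2$. The analytic function $U(\cdot,t_0)$ is nonnegative on $F$, which accumulates at $y$ from both sides. Hence it is nonnegative on an interval around $y$, whose ends we may take in $F$. By (5.1), $U\ge0$ on that interval throughout $[t_0,T]$.

So the left side of (5.4) holds for the radius $\rho(A')^{-j}$ when $j$ is large. Apply (5.4) successively to the radii $\rho(A')^{-j},\dots,\rho$. The total delay is at most $28\rho^2/3$, and $t_0+28\rho^2/3<t$. Thus $U(x,t)\ge0$ for $|x-y|\le A'\rho$. Finally $A'\rho\ge A\sqrt t$. □

**Proof of Theorem 5(ii)** After part (i), this is a local Fatou theorem of the classical kind. We include a proof, by the standard probabilistic method which goes back to Brelot and Doob (1963).

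Replacing $U$ by $k\pm U$, $k=1,2,\dots$, it is enough to find finite parabolic limits almost everywhere on the closed set $F=\{y:U(y,t)\ge0\text{ for }0<t\le1\}$. Let $W$ be a Brownian motion started at zero, and let $\beta(y)$ be the probability that $U(y+W_t,t)$ has a finite limit as $t\to0$. The function $\beta$ is measurable, and $\beta(y)\in\{0,1\}$ by Blumenthal's law.

Suppose $\beta=0$ on a subset of $F$ of positive measure. By (i) there are $T>0$ and a compact set $F_0$ of positive measure such that $\beta=0$ on $F_0$, and $U(x,t)\ge0$ whenever $\operatorname{dist}(x,F_0)\le\sqrt t\le\sqrt T$. Let $x_0$ be a density point of $F_0$ and let $t_0\le T$. Put $Z_t=x_0+W_{t_0-t}$, and let $\tau$ be the largest $t\in[0,t_0]$ with $\operatorname{dist}(Z_t,F_0)\ge\sqrt t$.

As $t$ decreases to zero, $U(Z_{t\vee\tau},t\vee\tau)$ is a nonnegative local martingale, so it converges. Thus, almost surely on $\{\tau=0\}$, we have $Z_0\in F_0$ and $U(Z_t,t)$ has a finite limit. But given $Z_0=y$, the process $Z$ is a Brownian bridge, whose law on $[0,t_0/2]$ is absolutely continuous with respect to that of $y+W$. Since $\beta=0$ on $F_0$, we get $P(\tau=0)=0$.

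Optional stopping for the bounded temperature $v(x,t)=\phi_{\sqrt t}*1_{F_0}(x)$ now gives
$$v(x_0,t_0)=E\,v(Z_\tau,\tau)\le P(|W_1|\ge1)<1.$$
This is a contradiction, because $v(x_0,t_0)\to1$ as $t_0\to0$.

So almost every $y\in F$ is a density point with $\beta(y)=1$. Fix such a point. By Blumenthal's law the limit along $y+W$ is a constant $\ell$. Hence $U^r(x,t)=U(y+rx,r^2t)$ tends to $\ell$ locally in measure in $x$, for each fixed $t$. By (i), $U^r\ge0$ on any given compact set when $r$ is small. Harnack's inequality then bounds $U^r$ locally uniformly, and the interior estimates make the family equicontinuous. Therefore $U^r\to\ell$ locally uniformly. □

For Theorem 1 we need two identities for the kernels.

**Lemma 2.** *(i) $\partial_h(G_s)_h=s\kappa(G_s)h^{s-1}(\phi_h)^{(s)}$, and $\kappa(G_s)\neq0$.*

*(ii) If $K=K_{s,\mu}$, then $G_s=\int_0^\infty K_a\,\pi(a)da$, where $\pi$ is the probability density proportional to $a^qe^{-a^2/2}$ and $q=2\mu+s$. In particular $\kappa(G_s)=\kappa(K)\int a^s\pi(a)da$.*

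**Proof of Lemma 2** (i) Let $s=2r$. The Fourier transform of $G_s$ is $e^{-\xi^2/2}\sum_{j<r}(\xi^2/2)^j/j!$. Its derivative is $-\xi^{s-1}e^{-\xi^2/2}/(2^{r-1}(r-1)!)$. This gives $\kappa(G_s)=(-1)^{r+1}/(2^rr!)$ and the identity. At $h=1$ the identity shows that $xG_s(x)$ is a multiple of $\phi^{(s-1)}(x)$.

(ii) The polynomial $xK(x)/(1-x^2)^\mu$ has degree $s-1$, and for the weight $(1-x^2)^\mu$ it is orthogonal to all polynomials of lower degree. By Rodrigues' formula, $xK(x)$ is a multiple of the $(s-1)$th derivative of $(1-x^2)_+^\nu$, where $\nu=\mu+s-1$. Differentiate the identity
$$\int_0^\infty(a^2-x^2)_+^\nu\,ae^{-a^2/2}da=2^\nu\Gamma(\nu+1)e^{-x^2/2}$$
$s-1$ times and divide by $x$. This shows that $G_s$ is a multiple of $\int K_a\,a^qe^{-a^2/2}da$. Integration in $x$ fixes the constant. □

From now on $U$ is the temperature (2.1), and $\bar B_y$ is the bias for the kernel $G_s$. At a Lebesgue point, Lemma 2(i) gives
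$$\bar B_y(h)=s\kappa(G_s)\int_0^hv^{s-1}U(y,v^2)\,dv,\tag{5.5}$$
where the integral may be improper at zero.

**Proof of Theorem 1** Let $y$ be a Lebesgue point. Then $B_y$ is bounded and continuous on $(0,\infty)$. As $h\to0$ we have $B_y\to0$ and $nhV_y\to R(K)f(y)$.

*Step 1: either (a) holds or the bias is monotone near zero.* Fix $h$. Each of $V_y$, $V_y^*$ and the variance of $K_h*f_{n,\lambda}(y)$ is at most $\|K_h\|^2/n$. The variance of $f_{n,\lambda}(y)$ is at most $1/(n\lambda^2)$. Also $\phi_\lambda*f\to f$ in $L^1$ and at $y$. Hence $M_y(h)\to B_y(h)^2$, and under Assumption B, $M_y^*(h)\to B_y(h)^2$ in probability. Finitely many strict inequalities persist under such convergence. So (a) holds if $N(B_y^2)=\infty$.

Suppose that $g=B_y^2$ has $N(g)<\infty$. Call $a<b<c$ a dip if $g(b)<\min\{g(a),g(c)\}$. Dips in disjoint intervals can be joined by keeping the higher of each two adjacent end points. So some interval $(0,\delta_0)$ contains no dip.

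If $g$ is not identically zero there, choose $c<\delta_0$ with $g(c)>0$, and $\delta<c$ with $g<g(c)$ on $(0,\delta]$. For $a<b\le\delta$ we get $g(b)\ge\min\{g(a),g(c)\}=g(a)$. In either case $|B_y|$ is nondecreasing on some interval $(0,\delta]$. By continuity, $B_y$ is monotone and of one sign there.

*Step 2: regularity.* We claim that $U(y,t)$ is then bounded on one side as $t\to0$. For $K=G_s$ this is clear from (5.5). For $K=K_{s,\mu}$, write $B_y(v)=B_y(v\wedge\delta)+\Lambda(v)$, where $\Lambda$ is bounded and vanishes on $(0,\delta]$. By Lemma 2(ii),
$$\bar B_y(h)=\int_0^\infty B_y(ah\wedge\delta)\pi(a)da+\int_\delta^\infty\Lambda(v)\,h^{-1}\pi(v/h)dv.\tag{5.6}$$
The first term is monotone in $h$. The second term and its derivative tend to zero faster than any power of $h$. Now (5.5) proves the claim. By Theorem 5(ii), after discarding a null set we may assume that $y$ is regular.

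*Step 3: the expansion.* By (5.5), $\bar B_y(h)/h^s\to\kappa(G_s)D_sf(y)$. This proves (1.1) for $G_s$.

For $K_{s,\mu}$, put $J(t)=|B_y(\sqrt t\wedge\delta)|\,t^{(q-1)/2}$, a nondecreasing function. With $z=1/(2h^2)$, (5.6) shows that
$$z^{(s+q+1)/2}\int_0^\infty J(t)e^{-zt}dt$$
has a finite limit as $z\to\infty$. By Karamata's Tauberian theorem and the monotone density theorem (Bingham, Goldie and Teugels (1987), Section 1.7, where the limit zero is allowed), $J(t)/t^{(s+q-1)/2}$ has a finite limit as $t\to0$. Thus $B_y(h)/h^s$ has a finite limit $b$. Dominated convergence in $\bar B_y(h)=\int B_y(ah)\pi(a)da$ gives $b\int a^s\pi(a)da=\kappa(G_s)D_sf(y)$. Hence $b=\kappa(K)D_sf(y)$, and (1.1) follows.

*Step 4: the approximate derivative.* Let $y$ be any regular point. By the interior estimates, $h^k\partial_x^kU(x,h^2)\to0$ uniformly in $|x-y|\le h$, for each $k\ge1$. Put $g_h=(G_{s+2})_h*f$. Uniformly in $|x-y|\le h$,
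$$g_h^{(s)}(x)=\sum_{i\le s/2}\frac{(-h^2/2)^i}{i!}\partial_x^{2i}U(x,h^2)\to D_sf(y).$$
For $j<s$, Lemma 2(i) gives
$$\partial_hg_h^{(j)}(y)=(s+2)\kappa(G_{s+2})h^{s+1}\partial_x^{j+2}U(y,h^2)=o(h^{s-j-1}).$$
So $g_h^{(j)}(y)=a_j+o(h^{s-j})$ for some constants $a_j$, with $a_0=f(y)$. By Taylor's formula there is a polynomial $p_y$ with $p_y^{(s)}\equiv D_sf(y)$ such that $g_h(x)=p_y(x)+o(h^s)$ uniformly in $|x-y|\le h$.

In particular $g_h-f=o(h^s)$ at every regular point. By Egorov's theorem, the set of regular points is, up to a null set, a countable union of sets $F$ on which this holds uniformly. Let $y\in F$ be a density point of such a set. Taking $x\in F$ and $h=|x-y|$ gives $f(x)=p_y(x)+o(|x-y|^s)$. □

Let $\theta=h\,\partial/\partial h$ denote differentiation with respect to $\log h$, and let $\Sigma=\{h\neq0:|\arg h|<\pi/8\}$. The next lemma bounds the number of minima from above.

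**Lemma 3.** *Let $g$ be holomorphic and nonconstant on $\Sigma$ and let $0<\delta<1$. There are a compact set $Q\subset\Sigma$, $\epsilon>0$ and $N_0<\infty$ with the following property. If $\tilde g$ is holomorphic on $\Sigma$, real on $(0,\infty)$, within $\epsilon$ of $g$ on $Q$, and $\theta^2\tilde g>0$ on $(0,\delta]$, then $N(\tilde g)\le N_0$.*

**Proof of Lemma 3** Surround $[\delta,1]$ by a simple closed curve in $\Sigma$ on which $g'\ne0$. Let $Q$ be a compact neighbourhood of the curve. By Cauchy's estimate and Rouché's theorem, for small $\epsilon$ the functions $\tilde g'$ and $g'$ have equally many zeros inside the curve. In $(0,\delta]$ the function $\tilde g'$ has at most one zero. □

**Proof of Theorem 2** Put $b=B_y/h^s$ and $w=nhV_y$, and define $b^*$ and $w^*$ likewise. Let $b_0=\kappa D_sf(y)\ne0$ and $w_0=R(K)f(y)>0$. Then
$$\theta^2M_y=\frac{(\theta-1)^2w}{nh}+h^{2s}(\theta+2s)^2(b^2),\tag{5.7}$$
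and the same identity holds with stars. For $\delta\le1$ let
$$\Delta(\delta)=\max_{0\le j\le2}\ \sup_{0<h\le\delta}\big\{|\theta^j(b-b_0)|+|\theta^j(w-w_0)|\big\},$$
and let $\Delta^*(\delta)$ be the same quantity for $b^*$ and $w^*$. With $U_n(y,t)=f^{(s)}_{n,\sqrt t}(y)$, formula (5.5) and the definition of $V_y^*$ give
$$b^*=s\kappa\int_0^1v^{s-1}U_n(y,v^2h^2+\lambda^2)dv,\qquad w^*=(K^2)_h*f_{n,\lambda^0}(y)-h[K_h*f_{n,\lambda^0}(y)]^2.$$

First replace $U_n$ by $U$ and $f_{n,\lambda^0}$ by $\phi_{\lambda^0}*f$. The case $\lambda=\lambda^0=0$ then gives $b$ and $w$. With $t=v^2h^2+\lambda^2$, the first two $\theta$-derivatives of $U(y,t)$ are bounded by $4t|U_t|+4t^2|U_{tt}|$. This tends to zero with $t$, because $y$ is regular.

For the variance, note that $\theta L_h=\tilde L_h$, where $\tilde L=-(xL)'$ has integral zero. Every kernel $L$ obtained in this way from $K$ or $K^2$ satisfies $|L|\le C\phi_2$. So $|L_h*\phi_{\lambda^0}|\le C\phi_\sigma$ with $\sigma^2=4h^2+(\lambda^0)^2$. At the Lebesgue point $y$ it follows that $L_h*\phi_{\lambda^0}*f(y)\to f(y)\int L$ as $\sigma\to0$.

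To bound the random part, let $\psi_n$ and $\psi$ be the empirical and true characteristic functions, and put
$$\zeta_n=\int\big(|\xi|^se^{-\lambda^2\xi^2/4}+e^{-(\lambda^0\xi)^2/2}\big)|\psi_n(\xi)-\psi(\xi)|\,d\xi.$$
By Fourier inversion, $t^j|\partial_t^j(U_n-U)(y,t)|\le C\zeta_n$ for $t\ge\lambda^2$ and $j\le2$. Similarly $|L_h*(f_{n,\lambda^0}-\phi_{\lambda^0}*f)(y)|\le C\zeta_n$ for all $h$. Since $E|\psi_n(\xi)-\psi(\xi)|^8\le Cn^{-4}$, Minkowski's inequality and Assumption B give
$$(E\zeta_n^8)^{1/8}\le Cn^{-1/2}\big(\lambda^{-s-1}+1/\lambda^0\big)\to0.$$

Altogether there is a nonrandom function $\omega$ with $\omega(0+)=0$ such that
$$\Delta(\delta)\le\omega(\delta),\qquad\Delta^*(\delta)\le\omega(\delta+\lambda+\lambda^0)+C(\zeta_n+\zeta_n^2).\tag{5.8}$$
Part (ii) follows, because
$$\Big|\frac{M_y^*}{M_y}-1\Big|\le\Big|\frac{w^*}w-1\Big|+\Big|\frac{(b^*)^2}{b^2}-1\Big|.$$
The plug-in estimators correspond to the values $b^*(0+)$ and $w^*(0+)$, so (5.8) covers them too.

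For (i), (5.7) and (5.8) give a fixed $\delta>0$ such that $\theta^2M_y>0$ on $(0,\delta]$ for all $n$, and $\theta^2M_y^*>0$ there with probability tending to one. The kernel $K_h(x)$ is holomorphic in $h\in\Sigma$ and bounded in $x$, locally uniformly in $h$. So the argument of Step 1 of the preceding proof applies to complex $h$. By equicontinuity, $M_y\to B_y^2$ and $M_y^*\to B_y^2$ uniformly on compact subsets of $\Sigma$, the latter in probability. The limit is nonconstant since $b_0\ne0$. Lemma 3 completes the proof. □

**Proof of Theorem 3** Where $B_y/h^s$ is unbounded, Theorem 1 gives (a) almost everywhere. It remains to show that almost every $y$ with $B_y=O(h^s)$ is regular, since (5.5) and Theorem 2 then give (b).

By (5.5) and integration by parts, each Lebesgue point with $B_y=O(h^s)$ belongs to one of the closed sets
$$F_k=\Big\{x:\Big|\int_{t_1}^{t_2}U(x,v)dv\Big|\le kt_2\ \text{ for all }0<t_1<t_2\le1\Big\}.$$
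Let $y$ be a density point of $F_k$. For $\tau\le1/2$, the temperature $\tilde U(x,t)=\tau^{-1}\int_t^{t+\tau}U(x,v)dv$ satisfies $|\tilde U|\le2k$ on $F_k\times(0,\tau]$. Apply Theorem 5(i) to $2k\pm\tilde U$. For all small $\tau$ we get $|\tilde U|\le2k$ on $\{|x-y|\le\sqrt t,\ 0<t\le\tau\}$.

The interior estimates give $|\tilde U_{tt}(y,\tau/2)|\le C\tau^{-2}$, that is,
$$|U_t(y,3\tau/2)-U_t(y,\tau/2)|\le C/\tau.$$
Summing over a geometric sequence of values of $\tau$, we get $U_t(y,t)=O(1/t)$. Hence $U(y,t)$ differs by $O(1)$ from $t^{-1}\int_t^{2t}U(y,v)dv$, which is bounded. By Theorem 5(ii), almost every such $y$ is regular. □

The construction for Theorem 4 adapts the method of Bagemihl and Seidel (1954), who approximate by polynomials on a nowhere dense set of radii. Fix an integer $m>\alpha$ and let $\Psi(x)=(1+x^2)^{-m}$. Its Fourier transform is positive, and has the form $\hat\Psi(\xi)=e^{-\xi}\sum_{j<m}d_j\xi^j$ for $\xi\ge0$.

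**Lemma 4.** *For each $\epsilon>0$ there are a real trigonometric polynomial $g$ with mean zero and a set $F\subset(0,2\pi)$ of measure exceeding $2\pi-\epsilon$ such that*
$$\big|\theta^j\big[\Psi_h*g(y)-\hat\Psi((m+1)h)\big]\big|\le\epsilon,\qquad y\in F,\ h>0,\ j=0,1.$$

**Proof of Lemma 4** Take $F$ compact and nowhere dense. The compact set $\{re^{iy}:0\le r\le1,\ y\in F\}$ has empty interior and connected complement. By Mergelyan's theorem (Rudin (1987), Theorem 20.5), every continuous function on it is a uniform limit of polynomials.

Given $\epsilon'>0$, choose a polynomial $H$ such that $H^{(j)}(0)=0$ for $j<m$ and
$$|H^{(m)}(re^{iy})-(m+1)!\,re^{-imy}|\le\epsilon',\qquad0\le r\le1,\ y\in F.$$
Integration along radii gives $|\partial_r^j[H(re^{iy})-r^{m+1}]|\le\epsilon'r^{m-j}$ for $j\le m$. With $r=e^{-h}$ this yields
$$\big|\partial_h^j[H(e^{iy-h})-e^{-(m+1)h}]\big|\le C_m\epsilon'e^{-mh},\qquad j\le m.\tag{5.9}$$

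The operator $\mathcal D=\sum_{j<m}d_j(-h)^j\partial_h^j$ sends $e^{-kh}$ to $\hat\Psi(kh)$. Hence $g(x)=\operatorname{Re}H(e^{ix})$ satisfies $\Psi_h*g(y)=\operatorname{Re}\mathcal D[H(e^{iy-h})]$, and it has mean zero because $H(0)=0$. The lemma follows from (5.9) when $\epsilon'$ is small. □

**Proof of Theorem 4** Apply Lemma 4 with $\epsilon=2^{-k}$, $k\ge1$, to get $g_k$ and $F_k$. Let $\gamma_k$ be the trigonometric polynomial with mean zero and $\gamma_k''=g_k$. Choose positive integers $\nu_k$ with $\nu_{k+1}\ge2\nu_k$ and $\nu_k\ge2^{k+1}(\|\gamma_k\|+\|\gamma_k'\|)$. Put
$$\gamma(x)=\sum_k\nu_k^{-2}\gamma_k(\nu_kx),\qquad f=\frac{1+\gamma}{2\pi}\,1_{[0,2\pi]}.$$
Then $\gamma$ is continuously differentiable, $|\gamma|\le\frac12$, and $f$ is a density.

By the Borel–Cantelli lemma, almost every $y\in(0,2\pi)$ satisfies $\nu_ky\in F_k$ modulo $2\pi$ for all large $k$. Fix such a point and put $S(h)=(\Psi_h)''*f(y)$.

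The function $f-(1+\gamma)/(2\pi)$ is bounded and vanishes near $y$. Since $|\Psi''(v)|+|v\Psi'''(v)|\le C|v|^{-3}$, its contributions to $S$ and $\theta S$ are bounded on $(0,\infty)$. The $k$th term of $\gamma$ contributes $\Psi_{\nu_kh}*g_k(\nu_ky)$ to $2\pi S$. So by Lemma 4,
$$2\pi S(h)-\sum_k\hat\Psi((m+1)\nu_kh)$$
is bounded on $(0,\infty)$, together with its $\theta$-derivative. The sum is positive and tends to infinity as $h\to0$. Its $\theta$-derivative is bounded, because $|\xi\hat\Psi'(\xi)|\le C\min(\xi,1/\xi)$ and $\nu_{k+1}\ge2\nu_k$. Thus $S$ is bounded below, $S(0+)=\infty$, and $\theta S$ is bounded.

Let $\Phi(x)=\int_{|x|}^\infty vK(v)dv$, a positive multiple of $(1+x^2)^{-\alpha}$. Then $\theta K_h=h^2(\Phi_h)''$. The beta integral
$$(1+x^2)^{-\alpha}=C\int_1^\infty(a^2-1)^{m-\alpha-1}(a^2+x^2)^{-m}a\,da$$
shows that $\Phi=\int\Psi_a\,\varrho(da)$ for a positive measure $\varrho$ on $[1,\infty)$, which is finite since $\alpha>\frac12$. Therefore
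$$\theta B_y=h^2T(h),\qquad T(h)=\int S(ah)\,\varrho(da).$$
Here $\theta T$ is bounded, and $T(0+)=\infty$ by Fatou's lemma. It follows that $B_y/h^2\to\infty$. Moreover $B_y$, $\theta B_y$ and $\theta^2B_y=h^2(2T+\theta T)$ are positive for small $h$. So $\theta^2(B_y^2)>0$ for small $h$.

Since $f$ is bounded, and continuous and positive at $y$, the function $w=nhV_y$ satisfies $w\to R(K)f(y)>0$ and $\theta w,\theta^2w\to0$ as $h\to0$. Hence $\theta^2M_y>0$ on an interval $(0,\delta]$ which does not depend on $n$. Finally, $K_h(x)$ is holomorphic in $h\in\Sigma$ and bounded in $x$, locally uniformly in $h$. So $M_y\to B_y^2$ locally uniformly on $\Sigma$, and Lemma 3 gives $\limsup_nN(M_y)<\infty$. □
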